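# Distributed Equilibrium Seeking for Aggregative Games with One Bit per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carnevale, Fabiani, Fele, Margellos and Notarstefano proved that the variational equilibrium of a strongly monotone aggregative game can be computed over a network at a linear rate. Their theorem requires real-valued messages, affine coupling constraints of full row rank, and no local constraints. We obtain linear convergence when each agent broadcasts one bit per round, the local sets are arbitrary closed convex sets, and the $m$ coupling constraints are convex, Lipschitz and admit a multiplier. Switching digraphs are covered with messages of fixed logarithmic length. The rate involves no rank or error-bound constant, and each digit of accuracy costs $\tilde O(m^2)$ bits when the other parameters are fixed. We also show that every deterministic protocol needs $\Omega(m^{3/2})$ bits per digit, even for two agents with perfectly conditioned costs and coupling matrix.

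## I. Introduction

In demand response, vehicle charging and congestion control, selfish agents interact through an aggregate of their decisions and through shared capacities. The usual solution concept is the variational generalized Nash equilibrium (v-GNE). Without a coordinator, the agents must find it by talking to their neighbors.

In such systems each agent also has private operating limits, and each link carries finitely many bits per round. We ask whether linear convergence survives these two restrictions together, and how many bits it costs.

### A. Related work

Distributed methods for games with both local and coupling constraints are given in [2], [3], and nonlinear coupling constraints are treated in [4]. The linear rates closest to our result are those of [1], [5], [6]. All three exclude local constraints, impose a rank condition and exchange real vectors. Local constraints and switching graphs are named as open directions in [1]. Quantized Nash equilibrium seeking without coupling constraints is studied in [7].

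In centralized optimization, cutting planes on the multiplier have been combined with first-order primal solvers [8], and the inner problems need not be solved accurately [9]. These works count oracle calls rather than bits.

Tsitsiklis and Luo [10] studied the bits needed by two parties to minimize a sum of convex functions in dimension $m$. They proved a lower bound of order $m\log(1/\varepsilon)$ and a cutting-plane upper bound quadratic in both factors. Quadratic lower bounds are known for solving linear systems exactly [11]. For convex minimization with a coordinator, Ghadiri et al. [12] send locally generated cuts at low precision, in coordinates adapted to the current search region. We use this idea as well.

### B. Contributions

Theorem III.1 obtains the conclusion of [1, Th. IV.3] under the weaker requirements of Table I. The difficulty is cancellation. The agents' contributions to the constraint can be much larger than their sum, so computing the sum appears to need ever longer messages. We show that any contribution too large to encode is by itself a valid cut for the multiplier.

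Theorem IV.1 shows that the resulting $\log(1/\varepsilon)$ bit count is optimal in $\varepsilon$, and that its coefficient must be superlinear in $m$. The same proof raises the lower bound of [10] by a factor $\sqrt m$ for small $\varepsilon$.

| | [1] | [5] | [6] | This paper |
|---|---|---|---|---|
| Message | real vector | real vector | real vector | one bit (fixed graph), fixed length (switching) |
| Local sets | none | none | none | closed, convex |
| Coupling | $Ax\le b$ | $Ax\le b$ | $Ax=b$ | convex |
| Regularity | $A$ full row rank | each $A_i$ full row rank | $A$ full row rank | a multiplier exists |
| Graph | directed, fixed | undirected, fixed | directed, switching | directed, switching |

*Table I: Linearly convergent distributed GNE-seeking methods.*

### C. Paper organization

Section II states the problem and two tools. Section III presents and analyzes the algorithm, and Section IV proves the lower bound. Technical lemmas are proved in the Appendix.

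*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. $\mathbb B$ is the closed unit ball, in the Frobenius norm for matrices. $\Pi_V$ is the orthogonal projector onto a subspace $V$, and $U\otimes V$ is the span of $\{uv^\top:u\in U,\ v\in V\}$. The symbol $\tilde O$ hides logarithmic factors.

## II. Mathematical preliminaries

### A. Problem definition and main assumptions

Each agent $i\in\{1,\dots,N\}$ solves
$$\min_{x_i\in X_i}J_i(x_i,\sigma(x))\quad\text{s.t.}\quad g(x):=\sum_j g_j(x_j)\le0,$$
where $X_i\subseteq\mathbb R^{n_i}$, $g_j:\mathbb R^{n_j}\to\mathbb R^m$ and $\sigma(x):=\frac1N\sum_j\phi_j(x_j)\in\mathbb R^d$. The data $J_i,\phi_i,g_i,X_i$ are private, and $J_i,\phi_i$ are differentiable. Put $X:=\prod_iX_i$ and
$$\tilde F_i(x_i,s):=\nabla_1J_i(x_i,s)+\tfrac1N\nabla\phi_i(x_i)\nabla_2J_i(x_i,s).$$
The pseudo-gradient $F$ has blocks $F_i(x):=\tilde F_i(x_i,\sigma(x))$.

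**Standing Assumption II.1 (Monotonicity).** $F$ is $\mu$-strongly monotone and $L$-Lipschitz. □

Let $\kappa:=L/\mu$. We scale all costs by a common factor so that $L=1/4$ and $\mu=1/(4\kappa)$.

**Standing Assumption II.2 (Local data).** Each $X_i$ is nonempty, closed and convex, and each $g_i$ has convex components. For some $\beta\ge1$, the maps $\phi_i$, $\tilde F_i(x_i,\cdot)$ and $g_i|_{X_i}$ are $\beta$-Lipschitz. □

**Standing Assumption II.3 (Multiplier).** There are $x^\star\in X$ and $\lambda^\star\ge0$ with $g(x^\star)\le0$, $\langle\lambda^\star,g(x^\star)\rangle=0$ and, for all $i$ and $u\in X_i$,
$$\Delta_i(u):=\langle\lambda^\star,g_i(u)-g_i(x_i^\star)\rangle+\langle F_i(x^\star),u-x_i^\star\rangle\ge0.\qquad\square$$

These are the KKT conditions, so $x^\star$ is the unique v-GNE. They are solvable under Slater's condition, and whenever the constraints are polyhedral and feasible. The multiplier need not be unique.

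**Standing Assumption II.4 (Network).** In round $t$, agent $i$ hears agent $j$ if $w_{ij}^t>0$. The matrices $\mathcal W^t=[w_{ij}^t]$ are doubly stochastic. For some $\tau$, every product of $\tau$ consecutive ones has all entries at least $1/(2N)$. □

This holds for a fixed strongly connected graph with self-loops, and for uniformly jointly connected sequences with self-loops and positive weights bounded below. Thus the hypotheses of [1, Th. IV.3] imply all four assumptions.

The agents know $m,d,N,\kappa,\beta,\tau$, and local arithmetic is exact. We set
$$\alpha:=\frac1{50m^2},\quad \eta:=\frac1{32\kappa N},\quad \theta:=\frac{\alpha\eta}{150\kappa\beta},\quad H:=\frac{4\beta\sqrt N}{\alpha},\quad \ell:=\log_2(2mdN\kappa\beta\tau).$$

### B. Two key results on averaging and cutting

The first tool combines max-consensus with the quantized averaging of [13].

**Lemma II.5.** For $s\in\{m,d\}$, the following routines take $O(s\tau\ell)$ rounds with $O(\ell)$-bit messages.

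- ELECT: some agents propose vectors in $\mathbb R^s$ with $O(\ell)$-bit entries. All agents learn the same proposal, or learn that there is none.
- AVG: from inputs $a_i\in\mathbb R^s$ with $\|a_i\|\le H$, agent $i$ obtains $(\bar a,e_i)$. Here $\bar a$ is common to all agents, $\|e_i\|\le\theta$, and $\sum_ia_i=N\bar a+\sum_ie_i$. □

The second tool is a robust form of the method of inscribed ellipsoids [14]. Write the largest ellipsoid in a convex body $\Lambda\subset\mathbb R^m$ as $\lambda+\frac1mS\mathbb B$, with $S=S^\top\succ0$, and call its volume $\mathrm v(\Lambda)$. By John's theorem, $\Lambda\subseteq\lambda+S\mathbb B$. To *cut with $a$* means to replace $\Lambda$ by
$$\Lambda^a:=\{\lambda+S\xi\in\Lambda:\ \langle a,\xi\rangle\ge-2\alpha\}.$$

**Lemma II.6.** If $\|a\|\ge1-\alpha$, then $\mathrm v(\Lambda^a)\le0.9\,\mathrm v(\Lambda)$. □

## III. Generalized Nash equilibrium seeking over finite-rate links

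### A. Cut-and-Track

All agents keep identical copies of a polytope $\Lambda$ of candidate multipliers, an error radius $\rho$, and an estimate $\hat\sigma$ of the aggregate. Agent $i$ also keeps its strategy $x_i$ and, as in [1], two tracking variables $z_i$ and $y_i$.

In each stage, the agents respond to the price at the center of $\Lambda$ by running Tseng's method [15] within distance $\rho$ of their strategies. They then either cut $\Lambda$ or halve $\rho$.

**Algorithm 1: Cut-and-Track (agent $i$)**

*Initialization:* $x_i=x_i^0\in X_i$, $z_i=0$, $y_i=0$, $\hat\sigma=0$, $\rho=R$, $\Lambda=[0,R]^m$.

*Each stage:*

1. Compute $(\lambda,S)$ from $\Lambda$. Set $w_i=x_i$ and $X_i^\rho=X_i\cap(x_i+\rho\mathbb B)$.
2. For $j=0,\dots,\lceil8\kappa\ln(1/\theta)\rceil$, do
$$\begin{aligned}
(\bar a,\cdot)&=\mathrm{AVG}\big((\phi_i(w_i)-z_i)/\rho\big),\qquad f_i=\tilde F_i(w_i,\hat\sigma+\rho\bar a),\\
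\tilde x_i&=\arg\min_{u\in X_i^\rho}\ \langle\lambda,g_i(u)\rangle+\tfrac12\|u-w_i+f_i\|^2,\\
(\bar b,e_i')&=\mathrm{AVG}\big((\phi_i(\tilde x_i)-z_i)/\rho\big),\qquad \tilde f_i=\tilde F_i(\tilde x_i,\hat\sigma+\rho\bar b),\\
w_i&\leftarrow\tilde x_i+f_i-\tilde f_i.
\end{aligned}$$
3. *Private cut.* Let $h_i=S(g_i(\tilde x_i)-y_i)/\rho^2$. If $\|h_i\|>H$, propose a rounded vector within $\alpha$ of $h_i/\|h_i\|$. If ELECT returns a proposal, cut with it and end the stage.
4. *Collective cut.* Let $(\bar h,e_i)=\mathrm{AVG}(h_i)$. If $\|\bar h\|>\eta$, cut with $\bar h/\|\bar h\|$ and end the stage.
5. *Acceptance.* Set
$$x_i\leftarrow\tilde x_i,\quad z_i\leftarrow\phi_i(\tilde x_i)-\rho e_i',\quad y_i\leftarrow g_i(\tilde x_i)-\rho^2S^{-1}(\bar h+e_i),\quad\hat\sigma\leftarrow\hat\sigma+\rho\bar b,$$
and then $\rho\leftarrow\rho/2$.

The size of the initial condition is measured by
$$R_0:=\max_i\max\Big\{\|x^0-x^\star\|,\ 2\|\lambda^\star\|,\ \sqrt{\Delta_i(x_i^0)},\ \|g_i(x_i^0)\|_1,\ \|\phi_i(x_i^0)\|\Big\}.$$

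**Theorem III.1.** Let $R>0$ satisfy $R\ge R_0$. In Algorithm 1 each agent broadcasts $O(\ell)$ bits per round, and the profile $x^t\in X$ held after $t$ rounds satisfies
$$\|x^t-x^\star\|\le2\sqrt{m/\theta}\;R\;2^{-t/T},\qquad T=O\big(\tau\,m\,(m+\kappa d)\,\ell^2\big).\tag{1}$$
The implied constants are absolute. Moreover:

(i) If $\mathcal W^t$ is constant, one bit per round suffices, with $T$ multiplied by $O(\ell)$.

(ii) If no bound on $R_0$ is known, a restarted version achieves $\|x^t-x^\star\|\le a_12^{-t/(8T)}$ from every $x^0\in X$, where $a_1$ depends on the game and on $x^0$. □

### B. Proof of Theorem III.1

We proceed in five steps.

*1. Invariants.* We show by induction that every stage starts with the following properties, for all $i$:

- (I1) $\|x-x^\star\|\le\rho$ and $\Delta_i(x_i)\le\rho^2$.
- (I2) $\frac1N\sum_jz_j=\hat\sigma$ and $\|\phi_i(x_i)-z_i\|\le\rho$.
- (I3) $\sum_jy_j=0$, and $|\langle g_i(x_i)-y_i,\nu-\nu'\rangle|\le\rho^2$ for all $\nu,\nu'\in\Lambda$.
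- (I4) $\Lambda$ contains $\mathcal O:=\{\nu\ge0:\|\nu-\lambda^\star\|\le\theta\rho^2/R\}$.

They hold initially because $R\ge R_0$. A cut only shrinks $\Lambda$, so it preserves (I1)–(I3). The inner loop gives the following guarantee.

**Lemma III.2.** Under (I2), all inputs to AVG in line 2 have norm at most $H$. For the final $\tilde x$ there is a vector $v$ with $\|v-F(\tilde x)\|\le71\kappa\beta\sqrt N\theta\rho$ and
$$\langle\lambda,g_i(u)-g_i(\tilde x_i)\rangle+\langle v_i,u-\tilde x_i\rangle\ge0\qquad\forall i,\ \forall u\in X_i^\rho.\tag{2}$$

By (I1), $\|\tilde x-x^\star\|\le2\sqrt N\rho$, and hence $\|v-F(x^\star)\|\le\sqrt N\rho$. Combining (2) with the definition of $\Delta_i$ gives, for $u\in X_i^\rho$,
$$\langle\lambda^\star-\lambda,g_i(\tilde x_i)-g_i(u)\rangle\ge\Delta_i(\tilde x_i)-\Delta_i(u)+\langle v_i-F_i(x^\star),\tilde x_i-u\rangle.\tag{3}$$
In the next two steps, $\nu=\lambda+S\xi$ is any point of $\mathcal O$, so $\|\xi\|\le1$.

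*2. Private cuts preserve $\mathcal O$.* For $u=x_i$, the right side of (3) is at least $-(1+\sqrt N)\rho^2$. Replacing $\lambda^\star$ by $\nu$ changes the left side by at most $\beta\rho\cdot\theta\rho^2/R\le\rho^2$. Together with (I3), this yields
$$\langle h_i,\xi\rangle=\rho^{-2}\langle g_i(\tilde x_i)-y_i,\nu-\lambda\rangle\ge-(3+\sqrt N)\ge-\alpha H.$$
If $\|h_i\|>H$ and $\big\|a-h_i/\|h_i\|\big\|\le\alpha$, then $\langle a,\xi\rangle\ge-2\alpha$. Thus (I4) survives line 3. If no proposal is made, the inputs to AVG in line 4 are admissible.

*3. Collective cuts preserve $\mathcal O$.* By (I1), $x_i^\star\in X_i^\rho$. Take $u=x_i^\star$ in (3), sum over $i$, and use $\langle\lambda^\star-\lambda,g(x^\star)\rangle\ge0$. Strong monotonicity and Lemma III.2 give
$$\langle\lambda^\star-\lambda,g(\tilde x)\rangle\ge\Psi-142\kappa\beta N\theta\rho^2,\qquad\Psi:=\sum_i\Delta_i(\tilde x_i)+\mu\|\tilde x-x^\star\|^2\ge0.$$
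Since $\|\tilde x_i-x_i^0\|\le3R$, we have $\|g(\tilde x)\|\le4\beta NR$. So replacing $\lambda^\star$ by $\nu$ costs at most $4\beta N\theta\rho^2$. Since $\sum_iy_i=0$, the vector $\bar h$ is within $\theta$ of $Sg(\tilde x)/(N\rho^2)$. Therefore
$$\langle\bar h,\xi\rangle\ge\frac{\Psi}{N\rho^2}-147\kappa\beta\theta\ge\frac{\Psi}{N\rho^2}-\alpha\eta.\tag{4}$$
If $\|\bar h\|>\eta$, then $\langle\bar h/\|\bar h\|,\xi\rangle\ge-\alpha$, and (I4) survives line 4.

*4. Acceptance halves the error radius.* If $\|\bar h\|\le\eta$, then (4) gives $\Psi\le2N\eta\rho^2=\mu\rho^2/4$. This proves (I1) for $\tilde x$ and $\rho/2$.

The identity in Lemma II.5 shows that line 5 preserves both sum conditions. The new trackers satisfy $\|\phi_i(\tilde x_i)-z_i\|\le\theta\rho\le\rho/2$ and
$$|\langle g_i(\tilde x_i)-y_i,\nu-\nu'\rangle|\le2(\eta+\theta)\rho^2\le\rho^2/4\qquad\forall\nu,\nu'\in\Lambda.$$
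Finally, $\mathcal O$ shrinks. The induction is complete.

*5. Counting rounds.* Suppose $k$ stages consist of $k_c$ cuts and $k_a$ acceptances, so that $\rho=R2^{-k_a}$. The set $\mathcal O$ contains a cube of side $\theta R4^{-k_a}/\sqrt m$. By (I4) and Lemma II.6,
$$0.9^{k_c}\ge(\theta4^{-k_a}/\sqrt m)^m.$$
Hence $k\le15mk_a+10m\ln(\sqrt m/\theta)$, which gives $\rho\le\sqrt{m/\theta}\,R\,2^{-k/(15m)}$. A stage lasts at most $T_0=O(\tau(m+\kappa d)\ell^2)$ rounds. So (1) holds with $T=15mT_0$.

For (i), send each message one bit at a time.

For (ii), let run $j=0,1,\dots$ start from $x^0$ with $R=2^{2^j}$ and last $2^{j+1}T$ rounds. The agents play the output of the last completed run. If $R$ is too small, the quantizers may saturate, but the run remains well defined. Once $R\ge R_0$, run $j$ has error at most $2\sqrt{m/\theta}\,2^{-2^j}$ by (1). Its output is played only at times $t\le2^{j+3}T$. The finitely many earlier runs are absorbed into $a_1$. ∎

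## IV. A lower bound on the number of bits

### A. Two agents with affine local sets

Let $\mathcal G_m$ be the following class of games. Two agents choose $x_1,x_2\in\mathbb R^m$ subject to $x_1-x_2\le0$, with $\phi_i=0$ and
$$J_i=\tfrac18\|x_i\|^2+(-1)^i\,\mathbf 1^\top x_i/(4\sqrt m).$$
The only private data are affine subspaces $X_1,X_2$. We require Assumption II.3 and $R_0\le1$, where $x_i^0$ is the least-norm point of $X_i$.

Here $\kappa=\beta=1$, and the coupling matrix satisfies $AA^\top=2I$. For $\varepsilon\le1/m$, Theorem III.1 reaches accuracy $\varepsilon$ with $O(m^2\log^3m\,\log(1/\varepsilon))$ bits. In the lower bound, a protocol is any deterministic two-party binary protocol, with unlimited local computation.

**Theorem IV.1.** For every $m\ge225$ there is $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, every protocol that ends with $\|x-x^\star\|\le\varepsilon$ on all of $\mathcal G_m$ exchanges, on some game, at least
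$$10^{-3}\,m^{3/2}\log_2(1/\varepsilon)\quad\text{bits.}\qquad\square$$

The idea is to hide a $p\times p$ linear system, with $p\approx\sqrt m/5$, in the low-order digits of the product of two private matrices. We follow the pattern of query-to-communication lifting, including its density-restoring partitions [16], [17]. Ellipsoids replace sets of coordinates, and a smoothness argument replaces equidistribution.

### B. Proof of Theorem IV.1

Set
$$p:=\lfloor\sqrt m/5\rfloor\ge3,\qquad M:=24p^2,\qquad D:=M/4,\qquad q:=\varepsilon^{-1/3}.$$
We fix $m$ and let $q\to\infty$. Constants in $O(\cdot)$ may now depend on $m$, and $\lesssim$ also hides a fixed power of $\ln q$. There are again five steps.

*1. Spread sets.* The agents hold $C,B\in\mathbb B\subset\mathbb R^{p\times M}$, respectively. Let $|\cdot|$ denote volume, normalized by $|\mathbb B|=1$. For a $p\times p$ matrix $P\succeq I$, a *$P$-cell* is a translate of $P^{-1/2}\mathbb B$. Its volume is $(\det P)^{-M/2}$.

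A set $\mathcal A$ is *$(P,K)$-spread* if it lies in a $P$-cell and
$$|\mathcal A\cap\mathcal E|\le K(\det P/\det P')^{3M/8}\,|\mathcal A|$$
for every $P'\succeq P$ and every $P'$-cell $\mathcal E$.

**Lemma IV.2.** Let $\mathcal A$ be $(P,K)$-spread and $\mathcal B$ be $(Q,K')$-spread. For complex functions $a,b$ of modulus at most one and any $Y\in\mathbb R^{p\times p}$,
$$\Big|\int_{\mathcal A}\int_{\mathcal B}a(C)b(B)e^{\mathrm i\langle Y,CB^\top\rangle}\Big|\le O(1)\sqrt{KK'}\,|\mathcal A||\mathcal B|\,\big(1+\|P^{-1/2}YQ^{-1/2}\|\big)^{-D}.$$

The ball $\mathbb B$ is $(I,1)$-spread and $D>p^2$. So for independent uniform $C,B$, the product $CB^\top$ has a continuous density. Fix a point $Z^\circ$ where this density is positive, and put
$$\Gamma:=q(CB^\top-Z^\circ).$$

*2. Reduction to a linear system.* Let $e$ be the first unit vector of $\mathbb R^p$. Define
$$X_1=\{(w,u):Cw-Z^\circ u=q^{-3}e\},\qquad X_2=\{(w,u):w=B^\top u\}$$
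in $\mathbb R^{M+p}$, and pad with zero coordinates to reach dimension $m$.

Suppose $\|\Gamma^{-1}\|\le2^{p+2}$. The two sets meet at $\bar x=q^{-2}(B^\top\Gamma^{-1}e,\Gamma^{-1}e)$. Put
$$\zeta=\tfrac q2\,\Gamma^{-\top}[B\ \ I]\,\bar x,\qquad\nu=(C^\top\zeta,-Z^{\circ\top}\zeta)-\bar x/4.$$
Then $\bar x/4+\nu$ is normal to $X_1$, $\bar x/4-\nu$ is normal to $X_2$, and $\nu=O(1/q)$. Thus $x^\star=(\bar x,\bar x)$ and $\lambda^\star=\mathbf 1/(4\sqrt m)+\nu\ge0$ satisfy Assumption II.3, with $\Delta_i\equiv0$ and $R_0\le1$. The game belongs to $\mathcal G_m$.

Assume that a protocol violates the theorem. At its end, agent 2 knows $\Gamma^{-1}e$ within $1/q$. With $O(1)$ further bits it announces this vector within $3^{-p-3}$. Since $p\ge0.15\sqrt m$, the total length is at most $p\lfloor p^2\log_2q\rfloor$ for large $q$. Extend the protocol arbitrarily to all inputs, with the same length.

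To make all sets below measurable, let the agents first round $C$ and $B$ to a finite $q^{-2}$-net of $\mathbb B$. This changes $\Gamma$ by at most $2/q$. With $\delta:=12^{-p-3}$, the identity $\Gamma^{-1}-Z^{-1}=\Gamma^{-1}(Z-\Gamma)Z^{-1}$ gives:

(P) If $\|Z^{-1}\|\le2^{p+1}$ and $\|\Gamma-Z\|\le\delta$, the announced vector is within $3^{-p-2}$ of $Z^{-1}e$.

*3. Selecting rectangles.* Fix a smooth nonzero $\chi:\mathbb R^{p\times p}\to[0,1]$ supported in $\delta\mathbb B$. For a rectangle $\mathcal R=\mathcal A\times\mathcal B$, put $|\mathcal R|=|\mathcal A||\mathcal B|$ and
$$\pi_{\mathcal R}(Z):=\iint_{\mathcal R}\chi(\Gamma-Z)\le|\mathcal R|,\qquad I_{\mathcal R}(Y):=\iint_{\mathcal R}e^{\mathrm i\langle Y,CB^\top\rangle}.$$

A *state* consists of $\mathcal R$, matrices $P,Q\succeq I$, a matrix $Z$, subspaces $U,V\subseteq\mathbb R^p$, and a radius $r$ with $\ln q\le r\lesssim1$, such that:

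- (S1) $\pi_{\mathcal R}(Z)\gtrsim q^{-p^2}|\mathcal R|>0$.
- (S2) $\frac13\le\pi_{\mathcal R}(Z+E)/\pi_{\mathcal R}(Z)\le3$ for all $E\in U\otimes V$ with $\|E\|_F\le r$.
- (S3) The restricted quadratic forms $P|_U$ and $Q|_V$ have eigenvalues at most $\sqrt q$.

Property (S2) says that the $U\otimes V$ block of $\Gamma$ is still undetermined.

**Lemma IV.3.** Given a state, partition $\mathcal R$ into finitely many rectangles $\mathcal R_j$ such that, for all $Y$,
$$\sum_j|I_{\mathcal R_j}(Y)|\lesssim q^{p^2}|\mathcal R|\,\big(1+\|P^{-1/2}YQ^{-1/2}\|\big)^{-D}.\tag{5}$$
For any positive weights $b_j$ with sum at most one, some $j$ satisfies
$$\pi_{\mathcal R_j}(Z)\ge\tfrac14\max\{b_j,\ |\mathcal R_j|/|\mathcal R|\}\,\pi_{\mathcal R}(Z),\tag{6}$$
$$|\pi_{\mathcal R_j}(Z+E)-\pi_{\mathcal R_j}(Z)|\le\tfrac12\pi_{\mathcal R_j}(Z)\quad\text{for }E\in U\otimes V,\ \|E\|_F\le2r/\ln q.\tag{7}$$

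**Lemma IV.4.** A set $\mathcal A$ of positive volume in a $P$-cell splits into a remainder of volume at most $q^{-2p^2}|\mathcal A|$ and finitely many $(P_j,2)$-spread sets, where $P_j\succeq P$ and
$$\sum_j(\det P/\det P_j)^{3M/8}\le2+4p^2\ln q.$$

*4. Moving the solution.* Let $s=Z^{-1}e$ and $\omega=\|\Pi_Vs\|>0$. Let $V'\subseteq V$ satisfy $\dim U+\dim V'>p$. Then there is a unit vector $z\in V'$ with $Zz\in U$. Put $v=\Pi_Vs/\omega^2$ and $c=\pm\omega/2$, and define
$$Z'=Z(I+czv^\top),\qquad s'=Z'^{-1}e=s-\frac{c}{1+c\langle v,z\rangle}\,z.$$
Since $\|czv^\top\|=1/2$, a suitable sign of $c$ gives
$$\|\Pi_{V'}s'\|\ge\omega/3,\qquad\|s'-s\|\ge\omega/3,\qquad\|Z'^{-1}\|\le2\|Z^{-1}\|.\tag{8}$$
Also $Z'-Z\in U\otimes V$ and $\|Z'-Z\|_F\le\|Z\|/2$. We call this a *move toward $V'$*.

*5. The adversary.* Start from
$$\mathcal R=\mathbb B\times\mathbb B,\qquad P=Q=Z=I,\qquad U=V=\mathbb R^p,\qquad r=(\ln q)^{3p+1}.$$
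This is a state, because the density of $CB^\top$ is continuous and positive at $Z^\circ$.

We run $p$ phases. Each begins with $\mathcal R$ inside a node of the protocol tree, $\mathcal A$ being $(P,2)$-spread and $\mathcal B$ being $(Q,2)$-spread. A phase applies Lemma IV.3 three times. Each time, we replace $\mathcal R$ by the selected rectangle and divide $r$ by $\ln q$.

(a) Partition $\mathcal R$ by the next $\lfloor p^2\log_2q\rfloor$ bits, with weights $q^{-p^2}$. Summing Lemma IV.2 over the at most $q^{p^2}$ pieces proves (5). By (6) and (S1), the selected piece has volume $\gtrsim q^{-2p^2}|\mathcal R|$. Its sides are therefore spread, with constants $K,K'\ge2$ satisfying $KK'\lesssim q^{2p^2}$.

(b) Partition $\mathcal A$ by Lemma IV.4. Condition (5) follows from one application of Lemma IV.2, with $a$ equal to a suitable unimodular constant on each piece. Give piece $j$ the weight $(\det P/\det P_j)^{3M/8}/(4+8p^2\ln q)$, and give the remainder the weight $1/2$. By (S1), the remainder is too small to satisfy (6). Replace $P$ by the selected $P_j$. Then replace $U$ by the span of the eigenvectors of $P|_U$ with eigenvalue at most $\sqrt q$.

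(c) Do the same for $\mathcal B$, obtaining a new $Q$ and a subspace $V'\subseteq V$. Move $Z$ toward $V'$, and then replace $V$ by $V'$.

Moves have size $O(1)$. Thus (6) and (7) preserve (S1) and (S2), while (S3) holds by construction.

It remains to check the dimension condition required by the moves. Multiplying the weights in (6), we have at all times
$$q^{-(p+1)p^2}(\det P\det Q)^{-3M/8}\lesssim\pi_{\mathcal R}(Z)\le|\mathcal R|\le(\det P\det Q)^{-M/2}.$$
Since $M/8=3p^2$, this gives $\det P\det Q\lesssim q^{(p+1)/3}$.

The ratio $\det P/\det(P|_U)$ is the determinant of a Schur complement, so it cannot decrease when $P$ increases. Each dimension removed from $U$ multiplies it by more than $\sqrt q$. The same holds for $Q$ and $V$. As $P,Q\succeq I$, it follows that
$$\operatorname{codim}U+\operatorname{codim}V'\le\tfrac23(p+1)+o(1)<p,$$
as required.

After $p$ phases, $\mathcal R$ lies in a leaf. Make one more move toward $V$, from $Z$ to $Z'$. By (8), both inverses have norm at most $2^{p+1}$, and
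$$\|Z^{-1}e-Z'^{-1}e\|\ge3^{-p-1}.$$
By (S2), both $\pi_{\mathcal R}(Z)$ and $\pi_{\mathcal R}(Z')$ are positive. Property (P) then places the vector announced at this leaf within $3^{-p-2}$ of both solutions, a contradiction. ∎

**Remark IV.5.** The proof also applies to two-party convex minimization. Take $f_1=\|Cw-Z^\circ u-q^{-3}e\|$ and $f_2=\|w-B^\top u\|$ on $[-1,1]^m$. Both are convex and $\sqrt2$-Lipschitz. If $\|\Gamma^{-1}\|\le2^{p+2}$, any $q^{-4}$-minimizer of $f_1+f_2$ satisfies $\|q^2u-\Gamma^{-1}e\|=O(1/q)$. Hence $\Omega(m^{3/2}\log(1/\varepsilon))$ bits are needed for small $\varepsilon$, compared with the $\Omega(m\log(1/\varepsilon))$ of [10]. □

## V. Conclusion and Outlook

Linear convergence to the v-GNE is possible with local constraints, without a rank condition, and over links of finite capacity. For deterministic protocols on $\mathcal G_m$, the asymptotic cost of one digit lies between $\Omega(m^{3/2})$ and $\tilde O(m^2)$ bits. We have not closed this gap or treated randomized protocols.

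Compared with [1], our agents do more local work, since every stage includes an inscribed-ellipsoid computation. The constants have not been optimized, and the method has not been tested numerically.

## Appendix

### A. Proofs of technical lemmas of Section II-B

*Proof of Lemma II.5.* By Assumption II.4, forwarding the largest value heard for $\tau$ rounds gives every agent the global maximum. ELECT does this one entry at a time. A proposer withdraws when its entry is not maximal. Agents without an active proposal enter a reserved smallest symbol and keep forwarding.

AVG also treats one coordinate at a time. Let $k=\lceil\log_2(12H\sqrt s/\theta)\rceil$. Let $\mathsf q$ round to a grid of mesh $\varsigma=\theta/(6k\tau\sqrt s)$, saturating outside $[-2H,2H]$. Its values have $O(\ell)$ bits. For $k\tau$ rounds, update
$$a_i\leftarrow a_i+\sum_jw_{ij}^t\,\mathsf q(a_j)-\mathsf q(a_i).$$
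This preserves the sum. Each round differs from exact averaging by at most $\varsigma$ in the maximum norm, so by induction no saturation occurs.

Exact averaging halves the largest deviation from the mean every $\tau$ rounds. The final deviation is therefore at most $2^{1-k}H+k\tau\varsigma\le\theta/(3\sqrt s)$. Let $\bar a=\max_i\mathsf q(a_i)$, found by forwarding, and let $e_i=a_i-\bar a$. Then $|e_i|\le\theta/\sqrt s$ in each coordinate. ∎

*Proof of Lemma II.6.* We use the inequality of [14]: if the boundary of a halfspace $\mathcal H$ passes through the center of the largest ellipsoid in $\Lambda$, then $\mathrm v(\Lambda\cap\mathcal H)\le0.85\,\mathrm v(\Lambda)$.

In the coordinates $\xi$, the point $\xi_0=a/(m\|a\|)$ belongs to $\Lambda$, and $\langle a,\xi_0\rangle\ge0.98/m$. The homothety with center $\xi_0$ and ratio $(1+\frac1{20m})^{-1}$ therefore maps $\Lambda^a$ into $\Lambda\cap\{\langle a,\xi\rangle\ge0\}$. Hence $\mathrm v(\Lambda^a)\le0.85\,e^{1/20}\,\mathrm v(\Lambda)\le0.9\,\mathrm v(\Lambda)$. ∎

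### B. Proof of Lemma III.2

Let $\bar x$ solve the strongly monotone inclusion $0\in F(\bar x)+\partial\psi(\bar x)$, where $\psi$ is $\langle\lambda,g\rangle$ plus the indicator of $\prod_iX_i^\rho$. Write one iteration as $w^+=w-r$, with $r=w-\tilde x-f+\tilde f$.

First suppose that $f=F(w)$ and $\tilde f=F(\tilde x)$. Then $r\in F(\tilde x)+\partial\psi(\tilde x)$, so $\langle r,\tilde x-\bar x\rangle\ge\mu\|\tilde x-\bar x\|^2$. Using $L=1/4$,
$$\begin{aligned}
\|w^+-\bar x\|^2&=\|w-\bar x\|^2-2\langle r,\tilde x-\bar x\rangle-\|w-\tilde x\|^2+\|f-\tilde f\|^2\\
&\le\|w-\bar x\|^2-2\mu\|\tilde x-\bar x\|^2-\tfrac{15}{16}\|w-\tilde x\|^2\le(1-\mu)\|w-\bar x\|^2.
\end{aligned}$$
In particular, $\|r\|\le2\|w-\bar x\|$.

In the algorithm, as long as the inputs to AVG are admissible, (I2) shows that $f$ and $\tilde f$ have errors at most $\epsilon:=\beta\sqrt N\theta\rho$. The proximal map is nonexpansive, so these errors change $r$ by at most $4\epsilon$. Therefore
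$$\|w^j-\bar x\|\le\big(1-\tfrac1{8\kappa}\big)^j\sqrt N\rho+32\kappa\epsilon.$$
As $32\kappa\epsilon\le\rho$, we get $\|w_i^j-x_i\|\le(\sqrt N+2)\rho$. By induction, all inputs have norm at most $\beta(\sqrt N+2)+1\le H$.

At the last iteration, $\|w^j-\bar x\|\le33\kappa\epsilon$, so $\|r\|\le70\kappa\epsilon$. Take $v=\tilde f-r=\tilde x-w^j+f$. Then $\|v-F(\tilde x)\|\le71\kappa\epsilon$, and (2) is the optimality condition defining $\tilde x_i$. ∎

### C. Proofs of technical lemmas of Section IV-B

*Proof of Lemma IV.2.* The argument is that of the double large sieve [18]. Take a singular value decomposition $P^{-1/2}YQ^{-1/2}=O_1\Sigma O_2^\top$. Substitute $C=C_0+P^{-1/2}O_1X$ and $B=B_0+Q^{-1/2}O_2X'$, where $C_0,B_0$ are the centers of the cells.

Terms of the phase that depend on only one variable can be absorbed into $a$ and $b$. The remaining phase is $\langle X,\Sigma X'\rangle$. The integration is against measures $\mathsf a,\mathsf b$ on $\mathbb B$, of masses $|\mathcal A|$ and $|\mathcal B|$.

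Put $\Theta=I+\Sigma$ and $\vartheta=\det\Theta$. By spreadness, every translate of $\Theta^{-1}\mathbb B$ has masses at most
$$\mathsf a^*:=K\vartheta^{-3M/4}|\mathcal A|,\qquad\mathsf b^*:=K'\vartheta^{-3M/4}|\mathcal B|.$$
Choose a Schwartz function $\varphi$ with Fourier support in $\mathbb B$ and $|\varphi|\ge1$ on $\mathbb B$. Define
$$G(X)=\varphi(X)\int b(X')e^{\mathrm i\langle X,\Sigma X'\rangle}\,d\mathsf b(X').$$
When $\|G\|_{L^2}^2$ is expanded, only pairs with $\|\Sigma(X'-X'')\|_F\le2$ contribute. These satisfy $\|\Theta(X'-X'')\|_F\le4$. Hence $\|G\|_{L^2}^2\le O(1)\,|\mathcal B|\,\mathsf b^*$.

The Fourier support of $G$ lies in $2\Theta\mathbb B$. So $G=G*k$, where $k(X)=\vartheta^Mk_0(\Theta X)$ for a fixed Schwartz function $k_0$. By Cauchy–Schwarz, $|G|^2\le O(1)\,|G|^2*|k|$. The rapid decay of $k_0$ then gives
$$\int|G|^2\,d\mathsf a\le O(1)\,\vartheta^M\mathsf a^*\|G\|_{L^2}^2.$$
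A final application of Cauchy–Schwarz bounds the square of the integral in the lemma by
$$O(1)\,|\mathcal A||\mathcal B|\,\vartheta^M\mathsf a^*\mathsf b^*=O(1)\,KK'|\mathcal A|^2|\mathcal B|^2\vartheta^{-M/2}.$$
Since $\vartheta\ge1+\|\Sigma\|$ and $D=M/4$, the claim follows. ∎

*Proof of Lemma IV.3.* Write $\pi_j=\pi_{\mathcal R_j}$. Let $\gamma_j$ be the supremum of $|\partial_E^D\pi_j|$ over all points and all $E\in U\otimes V$ with $\|E\|_F=1$. For such $E$, (S3) gives
$$|\langle Y,E\rangle|\le\sqrt{pq}\,\|P^{-1/2}YQ^{-1/2}\|.$$
Fourier inversion, (5) and (S1) yield
$$\begin{aligned}
\sum_j\gamma_j&\lesssim\int|\hat\chi(Y)|\,\big(\sqrt q\,\|P^{-1/2}YQ^{-1/2}\|\big)^D\sum_j|I_{\mathcal R_j}(qY)|\,dY\\
&\lesssim q^{p^2-D/2}|\mathcal R|\lesssim q^{-p^2}\pi_{\mathcal R}(Z).
\end{aligned}$$

On the ball of radius $r$ about $Z$ in $Z+U\otimes V$, the function $\pi_j$ is within $r^D\gamma_j$ of its Taylor polynomial of degree $D-1$. By scaling and equivalence of norms, the gradient of this polynomial on the ball is at most $O(1/r)$ times its mean absolute value there.

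Let $o_j$ be the supremum of the left side of (7). Since $\pi_j\ge0$,
$$o_j\le O(1/\ln q)\operatorname{mean}(\pi_j)+O(r^D\gamma_j),$$
where the mean is over the ball. Summing over $j$ and using (S2), we get $\sum_jo_j\le\pi_{\mathcal R}(Z)/8$ for large $q$.

Thus the indices violating (7) carry at most a quarter of $\pi_{\mathcal R}(Z)=\sum_j\pi_j(Z)$. Those violating (6) carry at most a half. Some index satisfies both. ∎

*Proof of Lemma IV.4.* Let $\mathcal A'$ be the part of $\mathcal A$ not yet removed. While $|\mathcal A'|>q^{-2p^2}|\mathcal A|$, choose $P_j\succeq P$ and a $P_j$-cell $\mathcal E_j$ for which $|\mathcal A'\cap\mathcal E_j|(\det P_j)^{3M/8}$ is at least half its supremum, which is finite. Remove $\mathcal A_j=\mathcal A'\cap\mathcal E_j$.

By this choice, $\mathcal A_j$ is $(P_j,2)$-spread. Comparison with the original cell gives
$$(\det P/\det P_j)^{3M/8}\le2|\mathcal A_j|/|\mathcal A'|.$$
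Together with $|\mathcal A_j|\le(\det P_j)^{-M/2}$, this implies $|\mathcal A_j|^{1/4}\ge|\mathcal A'|/2$. The process therefore terminates.

The last ratio $|\mathcal A_j|/|\mathcal A'|$ is at most one. Each earlier ratio is at most the corresponding decrease of $\ln|\mathcal A'|$, and these decreases total at most $2p^2\ln q$. ∎
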